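\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\MM}[3]{\langle #1\times #2\times #3\rangle}
\newcommand{\MMr}[4]{\langle #1\times #2\times #3:#4\rangle}
\newcommand{\R}{\mathrm{R}}
\newcommand{\BR}{\underline{\mathrm{R}}}
\newcommand{\Trace}{\operatorname{Trace}}
\newcommand{\eps}{\epsilon}

\title{A short proof that $5\times5$ matrix multiplication\\
has tensor rank at most $98$ and border rank at most $85$}
\author{Claude}
\date{Autonomous unpublished manuscript}

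\begin{document}
\maketitle

\begin{abstract}
Sedoglavic and Smirnov showed, with schemes found by numerical search, that a
$3\times5$ matrix can be multiplied by a $5\times5$ matrix with $58$
multiplications, and that $5\times5$ matrix multiplication has rank at most
$98$ and border rank at most $89$. We give a self-contained proof of these
bounds, over any field, from a few identities that can be checked by hand.
The argument also lowers the border rank bound to $85$.
\end{abstract}

\section{Introduction}

Since Strassen multiplied $2\times2$ matrices with $7$
multiplications~\cite{Strassen}, many fast schemes have been found for other
small sizes. Most of the recent ones come from computer searches. Their proof
of correctness is the expansion of a long list of coefficients, which does not
show where multiplications are saved. This note replaces two such lists by
short arguments. We first fix the terminology.

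\begin{definitions}
Let $\F$ be a field. We write $\MM mnp$ for the multiplication of an
$m\times n$ matrix $A$ by an $n\times p$ matrix $B$, and identify it with the
trilinear form $\Trace(ABC)=\sum_{i,j,k}a_{ij}b_{jk}c_{ki}$.
A trilinear form is \emph{elementary} if it is a product of three linear forms,
one in each group of variables. The \emph{rank} $\R(T)$ of a trilinear form $T$
is the least number of elementary forms whose sum is $T$; a decomposition of
$\MM mnp$ with $r$ summands is denoted by $\MMr mnpr$.
The \emph{border rank} $\BR(T)$ is the least number of elementary forms with
coefficients in $\F[\eps]$ whose sum is congruent to $\eps^hT$ modulo
$\eps^{h+1}$ for some $h\ge0$. Dividing this sum by $\eps^h$ gives an
approximate scheme that tends to $T$ with $\eps\to0$.
\end{definitions}

The rank of $\MM555$ was bounded by $100$ by Makarov~\cite{Makarov}, by $99$ by
Sedoglavic~\cite{Sedoglavic}, and by $98$ by Sedoglavic and
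Smirnov~\cite{SS}. The last bound combines an explicit scheme $\MMr355{58}$
with the scheme $\MMr255{40}$ of Hopcroft and Kerr~\cite{HK}. The same paper
bounds the border rank by $89$, by adding an approximate scheme with $55$
summands to two schemes of Smirnov~\cite{Smirnov} with $20$ and $14$ summands.
Further computer searches~\cite{Fawzi,KM,MP} have since lowered the rank bound
for $\MM555$, to $93$ over any field~\cite{MP}. For $\MM355$, the
catalogue~\cite{FMM} lists the scheme of~\cite{SS}.

We prove the main theorem of~\cite{SS}, with $85$ in place of $89$.

\begin{theorem}\label{thm:main}
Over any field,
\[
\R\MM355\le58,\qquad \R\MM555\le98,\qquad \BR\MM555\le85 .
\]
\end{theorem}

The proof uses no result from the literature. One construction gives both
\[
58=23+2\cdot15+5\qquad\text{and}\qquad 40=7+3\cdot8+3\cdot3,
\]
and one identity, used five times, gives $85=5\cdot17$. We know of no earlier
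bound below $89$ for this border rank.

The ideas have the following sources. We obtained the exact construction by
sorting the $58$ summands of~\cite{SS} into blocks and then simplifying each
block, so it should be regarded as an explanation of that scheme. Its case of
inner dimension $2$ is a form of the algorithm of Hopcroft and Kerr~\cite{HK},
who introduced the reuse of products between overlapping $2\times2$
subproblems. Lemma~\ref{lem:hook} is a variant of Pan's trilinear
aggregation~\cite{Pan}, itself related to Winograd's inner product
algorithm~\cite{Winograd}. The bound $\R\MM333\le23$, which
Lemma~\ref{lem:core} refines, is Laderman's~\cite{Laderman}. The approximate
construction merges several copies of an identity of
Sch\"onhage~\cite{Schonhage}, and extends his bound $\BR\MM333\le21$.

\section{Representation of matrix multiplication schemes}

Exact schemes are easiest to describe in bilinear terms. By a \emph{product} we
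mean a linear form in the entries of the left matrix times a linear form in the
entries of the right matrix. The rank of a matrix multiplication is at most $r$
exactly when some $r$ products span a space containing every entry of the
result. We shall build such a list of products step by step. A bilinear form is
\emph{known} if it lies in the span of the products listed so far, and
$U\equiv V$ means that $U-V$ is known.

We need Strassen's algorithm in the following form. Let $x,u$ be rows of linear
forms in the left matrix, and let $y,v$ be columns of linear forms in the right
matrix. For $i\ne k$, define the products
\[
\varphi_{ik}(u,v)=(u_i+u_k)v_i,\qquad
\psi_{ik}(u,v)=u_k(v_i-v_k),\qquad
\pi_{ik}=(x_i+u_i+u_k)(y_k+v_i-v_k).
\]
Expansion gives
\begin{align}
u_iv_i+u_kv_k&=\varphi_{ik}(u,v)-\psi_{ik}(u,v),\label{eq:S0}\\
x_iv_i+x_kv_k&=\pi_{ik}-\varphi_{ki}(x+u,y-v)-\varphi_{ik}(u,v)+x_ky_k,
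\label{eq:S1}\\
u_iy_i+u_ky_k&=\pi_{ik}-\psi_{ki}(x+u,y-v)-\psi_{ik}(u,v)-x_iy_i.
\label{eq:S2}
\end{align}
The fourth entry $x_iy_i+x_ky_k$ of this $2\times2$ multiplication needs no
further product, so seven are used in all.

\subsection{Composite schemes}

The equality $\Trace(ABC)=\Trace(BCA)$ shows that rank is invariant under
cyclic permutations of the three dimensions. Splitting the inner index of a
matrix multiplication into two ranges writes it as a sum of two smaller ones.
Hence
\begin{equation}\label{eq:composite}
\R\MM355=\R\MM535,\qquad \R\MM555\le\R\MM535+\R\MM525 .
\end{equation}

\section{Exact algorithms}

By~\eqref{eq:composite}, it is enough to treat $\MM nmn$ for $m\in\{2,3\}$.
Throughout this section $m$ has one of these two values.

\subsection{How to extend a square scheme by rows and columns}

From now on in this section, $A=(a_{ij})$ and $B=(b_{ij})$ are $m\times m$
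blocks, $A_i$ is the $i$th row of $A$, and $B_k$ is the $k$th column of $B$. We
append $t$ rows to $A$ and $t$ columns to $B$, and compute
\begin{equation}\label{eq:blocks}
\begin{pmatrix}A\\x^{(1)}\\\vdots\\x^{(t)}\end{pmatrix}
\begin{pmatrix}B&y^{(1)}&\cdots&y^{(t)}\end{pmatrix}
=
\begin{pmatrix}
AB&Ay^{(1)}&\cdots&Ay^{(t)}\\
x^{(1)}B&x^{(1)}y^{(1)}&\cdots&x^{(1)}y^{(t)}\\
\vdots&\vdots&&\vdots\\
x^{(t)}B&x^{(t)}y^{(1)}&\cdots&x^{(t)}y^{(t)}
\end{pmatrix}.
\end{equation}
For $i\ne k$, put
\[
f_{ik}=\varphi_{ik}(A_i,B_k)=(a_{ii}+a_{ik})b_{ik},\qquad
g_{ik}=\psi_{ik}(A_i,B_k)=a_{ik}(b_{ik}-b_{kk}).
\]
The scheme for $AB$ will have to supply a few forms besides the entries of $AB$.

\begin{definition}
A \emph{core} is a list of products whose span contains the entries of $AB$,
the forms $f_{12}$ and $g_{12}$, and the sums
\[
F_k=\sum_{i\ne k}f_{ik}\quad(1\le k\le m),\qquad
G_i=\sum_{k\ne i}g_{ik}\quad(1\le i\le m).
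\]
\end{definition}

Given a core, we first handle one additional row together with one additional
column.

\begin{lemma}\label{lem:hook}
Suppose that a core has been listed. For a row $x$ and a column $y$, a further
$m^2+2m$ products make $xB$, $Ay$ and $xy$ known. They include all the $x_ly_l$
and all the
\[
P_{ik}=(x_i+a_{ii}+a_{ik})(y_k+b_{ik}-b_{kk}),\qquad i\ne k.
\]
\end{lemma}

\begin{proof}
List the $m$ products $x_ly_l$, whose sum is $xy$, the $m^2-m$ products
$P_{ik}$, and the $2m$ products
\[
Q_k=\Bigl(x_k+\sum_{i\ne k}(x_i+a_{ii}+a_{ik})\Bigr)(y_k-b_{kk}),\qquad
Q'_i=(x_i+a_{ii})\Bigl(-y_i+\sum_{k\ne i}(y_k+b_{ik}-b_{kk})\Bigr).
\]
Then $xB_k$ and $A_iy$ are known, because
\begin{align*}
\sum_{i\ne k}P_{ik}-Q_k
&=\sum_{i\ne k}(x_i+a_{ii}+a_{ik})b_{ik}-x_k(y_k-b_{kk})
=xB_k+F_k-x_ky_k,\\
\sum_{k\ne i}P_{ik}-Q'_i
&=\sum_{k\ne i}a_{ik}(y_k+b_{ik}-b_{kk})+(x_i+a_{ii})y_i
=A_iy+G_i+x_iy_i.\qedhere
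\end{align*}
\end{proof}

The remaining entries of~\eqref{eq:blocks} are computed two at a time.

\begin{lemma}\label{lem:corner}
Suppose that a core has been listed, as well as the products of
Lemma~\ref{lem:hook} for both $(x,y)$ and $(x',y')$. Then a further $2m-1$
products make $x'y$ and $xy'$ known.
\end{lemma}

\begin{proof}
Put $\tilde x=x+A_1$ and $\tilde y=y-B_2$. Sums over $l\ge3$ below have one
term if $m=3$ and none if $m=2$.

Apply~\eqref{eq:S1} and~\eqref{eq:S2} to $(x,u,y,v)=(x,A_1,y,B_2)$ with
$(i,k)=(1,2)$, so that $\pi_{12}=P_{12}$. The forms $P_{12}$, $f_{12}$,
$g_{12}$, $x_ly_l$, $xB_2$ and $A_1y$ are known. Therefore
\begin{align*}
\varphi_{21}(\tilde x,\tilde y)&\equiv-x_1b_{12}-x_2b_{22}
\equiv\sum_{l\ge3}x_lb_{l2},\\
\psi_{21}(\tilde x,\tilde y)&\equiv-a_{11}y_1-a_{12}y_2
\equiv\sum_{l\ge3}a_{1l}y_l .
\end{align*}
Now apply the same two identities to $(x',\tilde x,y',\tilde y)$ with
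$(i,k)=(2,1)$. List the corresponding product $\pi_{21}$ and the products
$\varphi_{12}(x'+\tilde x,y'-\tilde y)$ and
$\psi_{12}(x'+\tilde x,y'-\tilde y)$. As the $x'_ly'_l$ are known, we get
\[
x'_1\tilde y_1+x'_2\tilde y_2\equiv-\varphi_{21}(\tilde x,\tilde y),\qquad
\tilde x_1y'_1+\tilde x_2y'_2\equiv-\psi_{21}(\tilde x,\tilde y).
\]
Since $x'B_2$, $A_1y'$ and the $x_ly_l$ are known, it follows that
\begin{align*}
x'y\equiv x'\tilde y&\equiv\sum_{l\ge3}(x'_l\tilde y_l-x_lb_{l2})
\equiv\sum_{l\ge3}(x'_l+x_l)\tilde y_l,\\
xy'\equiv\tilde xy'&\equiv\sum_{l\ge3}(\tilde x_ly'_l-a_{1l}y_l)
\equiv\sum_{l\ge3}\tilde x_l(y'_l-y_l).
\end{align*}
Listing the $2(m-2)$ products on the right brings the total to $2m-1$.
\end{proof}

\subsection{Description of the cores}

\begin{lemma}\label{lem:core}
There is a core with $7$ products for $m=2$, and one with $23$ products for
$m=3$.
\end{lemma}

\begin{proof}
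For distinct indices $i,j,l$, put
\[
L_i=a_{ii}-\sum_{j\ne i}a_{ji},\qquad R_i=\sum_kb_{ik},\qquad
H_{ij}=H_{ji}=(a_{ij}+a_{ji})(b_{ij}+b_{ji}),\qquad d_{jl}=a_{ji}b_{il}.
\]
The $d_{jl}$ occur only when $m=3$, and are to be omitted when $m=2$. The
entries of $AB$ are
\begin{align}
A_iB_k&=f_{ik}-g_{ik}+d_{ik}\qquad(i\ne k),\label{eq:off}\\
A_iB_i&=L_iR_i+\sum_{j\ne i}\bigl(H_{ij}-f_{ij}-g_{ji}+d_{jl}\bigr),
\label{eq:diag}
\end{align}
where $l$ is the index other than $i$ and $j$. The first formula comes
from~\eqref{eq:S0}. For the second, the $j$th summand expands to
$a_{ij}b_{ji}+a_{ji}R_i-a_{ii}b_{ij}$, so the sum equals
$\sum_{j\ne i}a_{ij}b_{ji}+(a_{ii}-L_i)R_i-a_{ii}(R_i-b_{ii})$, which is
$A_iB_i-L_iR_i$.

For $m=2$, these formulas show that
$f_{12},f_{21},g_{12},g_{21},H_{12},L_1R_1,L_2R_2$ form a core.

For $m=3$, write $\sigma=a_{12}+a_{21}$ and $\tau=b_{12}+b_{21}$, so that
$H_{12}=\sigma\tau$. List the thirteen products
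\begin{equation}\label{eq:list1}
f_{12},\ f_{21},\ f_{31},\ f_{32},\quad
g_{12},\ g_{13},\ g_{21},\ g_{23},\quad
d_{12},\ d_{21},\quad H_{13},\ H_{23},\quad L_3R_3,
\end{equation}
the four products obtained for $\{i,j\}=\{1,2\}$ as
\begin{equation}\label{eq:list2}
f_{i3}-d_{j3}=(a_{ii}+a_{i3}-a_{ji})b_{i3},\qquad
g_{3i}-d_{3j}=a_{3i}(b_{3i}-b_{ii}-b_{ij}),
\end{equation}
and the six products
\begin{align*}
\mu_1&=(L_1+\sigma)\tau,&\mu_2&=L_1(R_1-\tau),&
\mu_3&=(L_1+\sigma-a_{32})b_{21},\\
\nu_1&=\sigma(R_2-\tau),&\nu_2&=(L_2+\sigma)R_2,&
\nu_3&=a_{21}(R_2-\tau-b_{13}).
\end{align*}

\emph{Diagonal entries.} For $i=3$, every term of~\eqref{eq:diag} is
in~\eqref{eq:list1}. For $i=1,2$, the products~\eqref{eq:list1}
and~\eqref{eq:list2} reduce~\eqref{eq:diag} to
$A_iB_i\equiv L_iR_i+\sigma\tau$. This is $\mu_1+\mu_2$ for $i=1$ and
$\nu_2-\nu_1$ for $i=2$.

\emph{Other entries.} Since $L_1+\sigma=a_{11}+a_{12}-a_{31}$ and
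$R_2-\tau=b_{22}+b_{23}-b_{12}$, we have
\begin{align*}
\mu_1-\mu_3&=(L_1+\sigma)b_{12}+a_{32}b_{21}=f_{12}-d_{32}+d_{31},\\
\nu_1-\nu_3&=a_{12}(R_2-\tau)+a_{21}b_{13}=-g_{12}+d_{13}+d_{23}.
\end{align*}
Thus $d_{31}\equiv d_{32}$ and $d_{13}\equiv-d_{23}$, and~\eqref{eq:list2} gives
\begin{equation}\label{eq:fg}
f_{i3}\equiv-d_{i3},\qquad g_{3i}\equiv d_{3i}\qquad(i=1,2).
\end{equation}
With~\eqref{eq:list1}, this makes all six entries~\eqref{eq:off} known.

\emph{Additional forms.} The forms $f_{12},g_{12},F_1,F_2,G_1,G_2$ are known
by~\eqref{eq:list1}. By~\eqref{eq:fg}, so are $F_3=f_{13}+f_{23}$ and
$g_{32}-g_{31}$. To turn the latter into $G_3=g_{32}+g_{31}$, substitute $-B_1$
for $B_1$ in all $23$ products. This substitution changes the signs of
$A_iB_k$, $f_{ik}$ and $g_{ik}$ when $k=1$, and fixes them otherwise. The
resulting list is therefore a core.
\end{proof}

\subsection{Upper bounds $58$ and $98$ on tensor rank}

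\begin{proposition}\label{prop:exact}
Over any field and for every $t\ge0$,
\[
\R\MM{(t+2)}{2}{(t+2)}\le7+8t+3\binom t2,\qquad
\R\MM{(t+3)}{3}{(t+3)}\le23+15t+5\binom t2 .
\]
\end{proposition}

\begin{proof}
List the core of Lemma~\ref{lem:core}. Apply Lemma~\ref{lem:hook} to each of
the $t$ pairs $(x^{(s)},y^{(s)})$, and then Lemma~\ref{lem:corner} to each of
the $\binom t2$ choices of two such pairs. Every entry of~\eqref{eq:blocks} is
now known.
\end{proof}

Taking $t=3$ in the first bound and $t=2$ in the second gives $\R\MM525\le40$
and $\R\MM535\le58$. By~\eqref{eq:composite}, the first two assertions of
Theorem~\ref{thm:main} follow.

\section{Approximate algorithms}

Approximate schemes go back to Bini, Capovani, Romani and Lotti~\cite{Bini}.
Sch\"onhage~\cite{Schonhage} showed that an outer product of size $u\times v$
and an independent inner product of length $(u-1)(v-1)$ together have border
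rank at most $uv+1$. A $3\times3$ outer product can thus carry an inner product
of length $4$ at the cost of one multiplication.

We cover a $5\times3$ outer product by two $3\times3$ blocks that share a row,
and let each block carry an inner product. When the two inner products have one
vector in common, the multiplications in the shared row can be merged. Each
block also absorbs a fifth term at no cost. The result is a scheme with $17$
multiplications for $25$ of the $125$ monomials of $\MM555$. This is the case
$q=2$ of the next lemma.

\subsection{An approximate scheme for part of the product}

Let $q\ge1$ and $I=\{0\}\cup(\{1,2\}\times\{1,\dots,q\})$, a set with $2q+1$
elements. Consider
\[
T=\sum_{i\in I}\sum_{j=0}^{q}x_{i,j}\,\beta_j\,\gamma_i
+\sum_{s=1}^{q}z_s\Bigl(y_{s,0}\,\gamma_0
+\sum_{i\in I\setminus\{0\}}y_{s,i}\,w_i\Bigr),
\]
a trilinear form in the three groups of variables $(x,z)$, $(\beta,y)$ and
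$(\gamma,w)$.

\begin{lemma}\label{lem:approx}
Over any field, $\BR(T)\le(2q+1)(q+1)+q$.
\end{lemma}

\begin{proof}
The indices below range over $e\in\{1,2\}$, $1\le s\le q$ and $0\le j\le q$. Put
\begin{align*}
Y_{s,e,j}&=y_{s,(e,j)}\quad(j\ge1),&
Y_{s,e,0}&=-\eps y_{s,0}-\sum_{j\ge1}y_{s,(e,j)},\\
W_{e,j}&=w_{(e,j)}\quad(j\ge1),& W_{e,0}&=0,
\end{align*}
so that $\sum_jY_{s,e,j}=-\eps y_{s,0}$. Write $\beta=\sum_j\beta_j$,
$z=\sum_sz_s$ and $\Gamma_s=\gamma_{(1,s)}+\gamma_{(2,s)}$. The form
\begin{align*}
T_\eps={}&\sum_{s,e,j}\bigl(z_s+\eps^2x_{(e,s),j}\bigr)
\bigl(\beta_j+\eps Y_{s,e,j}\bigr)\bigl(\gamma_{(e,s)}+\eps W_{e,j}\bigr)\\
&+\sum_j\bigl(z+\eps^2x_{0,j}\bigr)\,\beta_j\,
\bigl(\gamma_0-\eps W_{1,j}-\eps W_{2,j}\bigr)\\
&-\sum_sz_s\bigl(\beta-\eps^2y_{s,0}\bigr)\bigl(\gamma_0+\Gamma_s\bigr)
\end{align*}
has $2q(q+1)+(q+1)+q$ elementary summands, the stated number. We check that it
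equals $\eps^2T$ modulo $\eps^3$.

The coefficient of $x_{i,j}$ is $\eps^2\beta_j\gamma_i$ modulo $\eps^3$. The
contributions of the three lines to the coefficient of $z_s$ are, in order,
\begin{align*}
&\beta\Gamma_s+\eps\sum_{e,j}\beta_jW_{e,j}-\eps^2y_{s,0}\Gamma_s
+\eps^2\sum_{i\in I\setminus\{0\}}y_{s,i}w_i,\\
&\beta\gamma_0-\eps\sum_{e,j}\beta_jW_{e,j},\\
&-\beta(\gamma_0+\Gamma_s)+\eps^2y_{s,0}(\gamma_0+\Gamma_s).
\end{align*}
Their sum is $\eps^2\bigl(y_{s,0}\gamma_0+\sum_{i\ne0}y_{s,i}w_i\bigr)$, as
required.
\end{proof}

\subsection{Upper bound $85$ on the border rank of $\MM555$}

\begin{proposition}\label{prop:approx}
Over any field and for every odd $n\ge3$,
\[
\BR\MM nnn\le\tfrac12\,n(n^2+2n-1).
\]
\end{proposition}

\begin{proof}
Write $n=2q+1$. Number the rows of $A$ and the columns of $B$ from $1$ to $n$,
and let the inner index run from $0$ to $2q$. Group the monomials
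$a_{ij}b_{jk}c_{ki}$ by the value of $k$ when $j\le q$, and by the value of $i$
when $j>q$. This gives $\Trace(ABC)=\sum_{\kappa=1}^nT_\kappa$, where
\[
T_\kappa=\sum_{i=1}^n\sum_{j=0}^{q}a_{ij}\,b_{j\kappa}\,c_{\kappa i}
+\sum_{s=1}^{q}a_{\kappa,q+s}\sum_{k=1}^nb_{q+s,k}\,c_{k\kappa}.
\]
Identify $I$ with $\{1,\dots,n\}$ by any bijection sending $0$ to $\kappa$.
Then $T_\kappa$ is the form $T$ with
\[
x_{i,j}=a_{ij},\quad\beta_j=b_{j\kappa},\quad\gamma_i=c_{\kappa i},\quad
z_s=a_{\kappa,q+s},\quad y_{s,i}=b_{q+s,i},\quad w_i=c_{i\kappa}.
\]
In particular, the monomial with $k=\kappa$ in the second part of $T_\kappa$ is
$z_sy_{s,0}\gamma_0$. Adding the $n$ corresponding forms $T_\eps$ gives
$\eps^2\Trace(ABC)$ modulo $\eps^3$, with
$n\bigl(n(q+1)+q\bigr)=n(n^2+2n-1)/2$ elementary summands.
\end{proof}

For $n=5$ the bound is $85$, which completes the proof of
Theorem~\ref{thm:main}.

\begin{remark}
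For $n=3$ the proposition gives Sch\"onhage's bound $21$, which Smirnov lowered
to $20$~\cite{Smirnov}. For $n=7$ it gives $217$.
\end{remark}

\section{Perspectives}

The exact construction reaches the rank $98$ of~\cite{SS}, but not the rank
$93$ of~\cite{MP}. It splits only the inner dimension of $\MM555$ and treats
the two parts separately. One may ask whether rank $93$ has a similar
description in which products are shared in all three directions.

The count in Proposition~\ref{prop:approx} is also the number of
multiplications in Rosowski's exact algorithm for square matrices of odd size
over a commutative ring~\cite{Rosowski}. We do not know whether one
construction can be derived from the other.

\end{document}
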